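# Group sparse recovery in α-stable noise: the $l_p$ model attains the Gaussian rate exactly when $1/2<p<1+\alpha/2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a group sparse signal from $n$ Gaussian measurements in symmetric $\alpha$-stable noise, using an $l_p$ data fidelity term and a group norm penalty. Let $\sqrt\delta$ be the minimax rate for Gaussian noise. In the compressive regime with small groups, the optimally tuned model attains this rate if and only if $1/2<p<1+\alpha/2$. Outside this window we determine the error up to logarithmic factors; for $p<1/2$ it is $\delta^{1/(3-2p)}$. The lower bounds hold for all regularization parameters simultaneously. We also prove that, for every $0<p<1+\alpha/2$ and any group size, each group of a suitably tuned global minimizer has the accuracy familiar from Gaussian noise. Keeping its largest groups therefore restores the rate $\sqrt\delta$, even for $p<1/2$, where $l_p$ regression on the true support is polynomially slower. The reason is that the inactive columns of the sensing matrix smooth the nonconvex, non-Lipschitz loss.

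**Keywords.** Compressed sensing; group sparse; impulsive noise; stable distribution; nonconvex data fidelity; quotient property.

## 1 Introduction

Compressed sensing seeks to reconstruct $x\in\mathbb R^N$ from
$$b=\Phi x+z,\qquad \Phi\in\mathbb R^{n\times N},\quad n\ll N.$$
Let the coordinates form $k$ groups $x_{[1]},\dots,x_{[k]}$ of size $d$, at most $k_0$ of which are nonzero. When $z$ is impulsive, least squares fitting is unreliable, and a natural replacement is
$$\min_{\hat x\in\mathbb R^N}\ \|\hat x\|_{2,\mathcal I}+\frac1\nu\|\Phi\hat x-b\|_p^p,\qquad \|x\|_{2,\mathcal I}=\sum_{j=1}^k\|x_{[j]}\|_2. \tag{1.1}$$
For $d=1$, this model was studied by Yang and Zhang [2] when $p=1$ and by Wen et al. [3] for general $p$. The group version is due to Huang, Zhang, Wang and Wang [1].

The main example of impulsive noise in [1, 3] is symmetric $\alpha$-stable (S$\alpha$S) noise. When $\Phi$ has entries of unit variance, their error bounds are at best of order $\|z\|_p/\sqrt n$, which diverges for such noise. Passing from bounded to random noise is left open in [1, Remark 2.1]. Their moment condition suggests taking $p<\alpha$, but the bounds do not reveal which $p$ is actually good.

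The benchmark is the minimax rate for Gaussian noise [4]. For sparse signals in heavy-tailed noise, rates of this order are known for the absolute and Huber losses [5, 6]. General results for nonconvex losses assume smoothness or Lipschitz continuity [7–9], which excludes $|t|^p$ with $p<1$. In fixed dimension and without a penalty, the dependence of the rate on $p$ is classical, including the rate $n^{-1/(3-2p)}$ for $p<1/2$. See Lai and Lee [10], and the related cube root theory in [11]. For the maximum score estimator, cube root rates persist in growing dimension [12].

Our contributions are as follows.

1. We determine the best-tuned error of (1.1) for every $0<p\le2$ and $0<\alpha<2$, up to logarithmic factors. The exact criterion for the Gaussian rate is $E|z_1|^{2p-2}<\infty$, rather than $E|z_1|^p<\infty$.
2. We prove a groupwise error bound for all $0<p<1+\alpha/2$, with the optimal order of measurements. For $p<1/2$ it is polynomially better than the fixed-dimensional rate.

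To our knowledge both results are new, even for $d=1$. The difficulty for $p<1/2$ is that the objective can be lowered by interpolating many small noise entries. This gain is much larger than the squared error, so the usual comparison with the objective at $x$ is too crude. We instead minimize out the other coordinates and compare two nearly equal optimal values by a coupling. Leave-one-out arguments and smoothed effective losses have precedents in [13, 14]. Here the smoothing comes from Wojtaszczyk's quotient property [15], and needs neither convexity nor stability of the minimizer.

Section 2 collects preliminaries and Section 3 states the results. Sections 4 and 5 prove them, and Section 6 concludes. Three technical lemmas are proved in the Appendix.

## 2 Some preliminaries

Throughout, $x$ is deterministic and $S$ is its set of nonzero groups, with $|S|\le k_0$. The entries of $\Phi$ are independent $N(0,1)$ variables, and $N\ge n^{1+\kappa}$ for a fixed $\kappa>0$. The $z_i$ are independent of one another and of $\Phi$, with characteristic function $\exp(-\gamma^\alpha|w|^\alpha)$, $0<\alpha<2$. Put
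$$\ell=d+\log N,\qquad \delta=\frac{k_0\ell}{n},\qquad \nu=\sigma\gamma^{p-1}\sqrt{n\ell}.$$
Thus $\sigma>0$ is a normalized regularization parameter. For $\delta\le1$, the Gaussian rate $\gamma\sqrt{k_0(d+\log(k/k_0))/n}$ has order $\gamma\sqrt\delta$.

Constants $c,C>0$ may depend on $p,\alpha,\kappa$, but never on $\sigma$. "With high probability" (w.h.p.) means with probability at least $1-Cn^{-c}$. In the proofs $n$ is large and, by scaling, $\gamma=1$. Write
$$\|y\|_*=\frac{\|y\|_2}{\sqrt n},\qquad L(y)=\frac1n\|y\|_p^p,\qquad P(h)=\sqrt{\ell/n}\,\|h\|_{2,\mathcal I}.$$
Then $\hat x$ solves (1.1) exactly when $\hat h=\hat x-x$ minimizes
$$F(h)=L(z-\Phi h)+\sigma P(x+h).$$
A set used as a subscript denotes restriction. In particular, $P(h_S)\le\sqrt\delta\|h\|_2$.

**(i) The noise.** We may write $z_i=\sqrt{W_i}\,g_i$, where $g_i\sim N(0,1)$ and $W_i$ is an independent positive $\alpha/2$-stable variable [16]. All negative moments of $W_i$ are finite. The density of $z_i$ is positive and continuous, and $\mathbb P(|z_i|>t)\sim ct^{-\alpha}$. For $0\le\theta\le1$, define
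$$z_i^\theta=\sqrt{W_i+\theta^2}\,g_i,\qquad F_\theta(h)=L(z^\theta-\Phi h)+\sigma P(x+h).$$
The densities of $z_i^\theta$ are uniformly bounded. Let $\Theta$ be the set of multiples of $\varrho=n^{-3-3/p}$ in $[0,1]$.

An average of $n$ i.i.d. variables with a finite moment of order greater than one is bounded by a constant w.h.p. We use this without comment for finitely many such averages. Chernoff's inequality and union bounds also give the following, w.h.p.

- $\max|g_i|\le C\sqrt{\log n}$, $\max|z_i|\le n^{2/\alpha}$, and $\max W_i^{-1}\le n^a$ for any fixed $a>0$.
- The set $G=\{i:1\le W_i\le2,\ 1\le|g_i|\le2\}$ has at least $cn$ elements.
- For all dyadic $t\in[n^{-3/4},1]$,
$$cnt\le\#\{i:t/2<|z_i|\le t\}\le\#\{i:|z_i|\le t\}\le Cnt. \tag{2.1}$$

For $p>1$, put $\hat\sigma^2=1+n^{-1}\sum|z_i|^{2p-2}$. If $p<1+\alpha/2$, then $\hat\sigma\le C$ w.h.p. By the limit theorems for sums with regularly varying tails, $\hat\sigma$ has exact order in probability $\sqrt{\log n}$ if $p=1+\alpha/2$, and $n^{(p-1)/\alpha-1/2}$ if $p>1+\alpha/2$.

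**(ii) The sensing matrix.**

**Lemma 2.1.** *The following hold w.h.p.*

*(a) For all $h$, all $t\in(0,1]$ and all sets $I$ of at most $tn$ rows,*
$$\|(\Phi h)_I\|_*\le C\Big(\sqrt{t\log(e/t)}\,\|h\|_2+P(h)\Big).$$

*(b) Call a set $T$ of groups small if $|T|\ell\le n/200$. For each small $T$ and each $w\in\mathbb R^n$, there is $u$ with $u_T=0$, $\Phi u=w$ and $P(u)\le C\|w\|_*$.*

Suppose that a subspace $U$ contains all vectors vanishing on some small $T$. For any $x'$, the function $M(y)=\min_{u\in U}\{L(y-\Phi u)+\sigma P(x'+u)\}$ then satisfies
$$|M(y)-M(y')|\le C\sigma\|y-y'\|_*. \tag{2.2}$$
Indeed, by (b), a change in $y$ can be absorbed into $u$ without changing the residual. Thus $M$ is Lipschitz even when $L$ is not.

**(iii) Comparing optimal values.** Part (a) below uses a reflection argument of Schechtman [17]. Part (b) is a symmetrization in the spirit of Panchenko [18].

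**Lemma 2.2.** *Let $(Y_i,Y_i')$, $i\le n$, be independent, centered, jointly Gaussian pairs with $\operatorname{Var}Y_i=\operatorname{Var}Y_i'$. Let $s>0$.*

*(a) If $\operatorname{Var}(Y_i-Y_i')\le\omega^2$ and $M$ is $K$-Lipschitz for $\|\cdot\|_*$, then*
$$\mathbb P\big(|M(Y)-M(Y')|>K\omega\sqrt{2s/n}\big)\le2e^{-s}.$$

*(b) Fix $\Phi$ and a compact set $U$. Put $M(y)=\min_{u\in U}\{L(y-\Phi u)+\sigma P(x+u)\}$ and, with powers taken entrywise,*
$$V=\sup_{u\in U}\big\||Y-\Phi u|^p-|Y'-\Phi u|^p\big\|_*.$$
*Then $\mathbb P\big(|M(Y)-M(Y')|>CV\sqrt{s/n}\big)\le8e^{-s}$.*

## 3 Analysis of the formulation

Let $H_{k_0}$ keep the $k_0$ groups of largest norm and set the others to zero.

**Theorem 3.1.** *Let $0<p<1+\alpha/2$. There are constants $\sigma_0,c,C$ with the following property. If $\sigma\ge\sigma_0$, $\delta\le\sigma^{-8}$ and $\sigma\sqrt\delta\|x\|_2\le c\gamma$, then w.h.p. every global minimizer of (1.1) satisfies*
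$$\max_j\|\hat x_{[j]}-x_{[j]}\|_2\le C\sigma\gamma\sqrt{\frac{d+\log N}{n}}, \tag{3.1}$$
$$\|H_{k_0}(\hat x)-x\|_2\le C\sigma\gamma\sqrt\delta. \tag{3.2}$$
*If $p>1/2$, then also $\|\hat x-x\|_2\le C\sigma\gamma\sqrt\delta$.*

For the second theorem, fix $A,B>0$ and let $n\to\infty$ with
$$\ell\le\log^An,\qquad k_0\to\infty,\qquad k_0\le n^{1-\kappa}. \tag{3.3}$$
Define
$$r_n=\begin{cases}\delta^{1/(3-2p)},&0<p<1/2,\\ \sqrt\delta,&1/2<p<1+\alpha/2,\\ \sqrt{\delta\log n},&p=1/2\ \text{ or }\ p=1+\alpha/2,\\ \sqrt\delta\;n^{(p-1)/\alpha-1/2},&1+\alpha/2<p\le2.\end{cases}$$

**Theorem 3.2.** *Assume (3.3), and let $0<p\le2$ and $\eta>0$. For large $n$, each assertion below holds with probability at least $1-\eta$. The constants may also depend on $A,B,\eta$.*

*(a) Let $\|x\|_2\le B\gamma$. For a deterministic $\nu$ that does not depend on $x$, every global minimizer satisfies*
$$\|\hat x-x\|_2\le\begin{cases}C\gamma r_n,&p>1/2,\\ C\gamma r_n\log^2n,&p\le1/2.\end{cases}$$

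*(b) Let $x$ have exactly $k_0$ nonzero groups, all of equal norm, with $\|x\|_2=B\gamma$. Simultaneously for all $\nu>0$, every global minimizer satisfies*
$$\|\hat x-x\|_2\ge\begin{cases}c\gamma\min\{r_n,\ell^{-1/2}\},&p\ge1/2,\\ \gamma r_n/\ell,&p<1/2.\end{cases}$$

*In particular, (1.1) can be tuned to have error $O(\gamma\sqrt\delta)$ in probability on this signal class if and only if $1/2<p<1+\alpha/2$.*

**Remark 3.1.** The condition $p<\alpha$ is neither necessary nor sufficient. For Cauchy noise the window is $(1/2,3/2)$. For $\alpha\le1/2$, no $p<\alpha$ lies in the window. Data-driven tuning cannot enlarge the window, because (b) holds for all $\nu$ at once.

**Remark 3.2.** With $\sigma=\sigma_0$ and bounded $\|x\|_2/\gamma$, Theorem 3.1 needs only $n\ge Ck_0\ell$. Take $p<1/2$, fixed $k_0$ and $d$, and $N=n^2$. Then (3.2) gives the rate $\sqrt{\log n/n}$, whereas $l_p$ regression on the true support has the rate $n^{-1/(3-2p)}$ [10]. Including the inactive columns and then discarding their coefficients improves the estimate by a power of $n$.

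**Remark 3.3.** The results do not extend to all critical points. For $p<1$, a solution $x^\circ$ of $\min\{\|x'\|_{2,\mathcal I}:\Phi x'=b\}$ is a local minimizer of (1.1) for every $\nu$. Indeed, a Lagrange multiplier shows that the penalty can decrease at most linearly in $\|\Phi x'-b\|_2$, while $\|\Phi x'-b\|_p^p\ge\|\Phi x'-b\|_2^p$. The argument for (5.2) below gives $\|x^\circ-x\|_2\ge c\|z\|_*/\sqrt\ell$, which diverges under (3.3).

## 4 Groupwise error analysis

We need four lemmas. Fix $y=z^\theta$. For a function $\phi(y,w)$ that is 1-Lipschitz in $w$, let $Z_\phi(h)$ be the deviation of
$$\frac1n\sum_i\big[\phi(y_i,(\Phi h)_i)-\phi(y_i,0)\big]$$
from its expectation.

**Lemma 4.1.** *Fix a constant $D$, and let $\ell\le n$ and $\epsilon\ge\ell/n$. On the event of Lemma 2.1(a), each assertion below holds for all $h$ with $P(h)\le\epsilon$, except with probability $CN^{-D}$.*

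*(a) $|Z_\phi(h)|\le C\epsilon$.*

*(b) Let $t\le1$ satisfy $\epsilon^2\log(e/t)\le c_1t^3$, where $c_1$ is a small constant. Then*
$$\#\{i:|y_i-(\Phi h)_i|\le t\}\le Cnt.$$
*If moreover $\phi(y,w)=0$ whenever $|y-w|>t$, then $|Z_\phi(h)|\le C\epsilon\sqrt{t\log(e/t)}$.*

Define
$$\Omega(\epsilon)=\begin{cases}\epsilon+\epsilon^{2(1+p)/3}\log^{3/2}(e+1/\epsilon),&p\le1/2,\\ \epsilon,&1/2<p\le1,\\ \hat\sigma\epsilon,&1<p\le2.\end{cases}$$

**Lemma 4.2.** *W.h.p., for all $\theta\in\Theta$, all $\epsilon\in[\ell/n,2^n]$ and all $h$ with $P(h)\le\epsilon$,*
$$L(z^\theta-\Phi h)-L(z^\theta)\ge c\min\{\|h\|_2^2,1\}-C\Omega(\epsilon).$$

*Proof.* It suffices to treat dyadic $\epsilon$. We use Lemma 4.1 polynomially many times, so a union bound applies when $D$ is large.

Let $p\le1$. The left side is integrable, and conditioning on $W$ shows that its expectation is
$$E|g_1|^p\;E\big[(W_1+\theta^2+\|h\|_2^2)^{p/2}-(W_1+\theta^2)^{p/2}\big]\ge c\min\{\|h\|_2^2,1\}.$$
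Put $f_t(y)=\max\{|y|,t\}^p$. The function $f_1$ is 1-Lipschitz and differs from $|y|^p$ by at most 1. Hence Lemma 4.1(a) settles the case $\epsilon^2>c_1$.

Otherwise, let $t_0$ be the smallest dyadic number allowed in Lemma 4.1(b). Then $\epsilon^2\le t_0^3\le C\epsilon^2\log(e/\epsilon)$. Summing over dyadic $t$, write
$$|y|^p=f_1(y)+\sum_{t_0<t\le1}(f_{t/2}-f_t)(y)+\big(|y|^p-f_{t_0}(y)\big).$$
The function $f_{t/2}-f_t$ is $2t^{p-1}$-Lipschitz and vanishes outside $[-t,t]$. The last term has modulus at most $t_0^p\mathbf 1\{|y|\le t_0\}$. By Lemma 4.1, the deviation from the expectation is at most
$$C\epsilon+C\epsilon\sum_{t_0<t\le1}t^{p-1/2}\sqrt{\log(e/t)}+Ct_0^{1+p}\le C\Omega(\epsilon).$$

Now let $p>1$ and $\psi(y)=p|y|^{p-1}\operatorname{sign}y$. Convexity, together with strong convexity on $[-2,2]$, gives
$$|y-w|^p-|y|^p\ge-\psi(y)w+c\,\mathbf 1\{|y|\le1\}\min\{w^2,1\}.$$
Apply this to $(z_i^\theta,(\Phi h)_i)$ and average. By Lemma 4.1(a), the last term contributes at least $c\min\{\|h\|_2^2,1\}-C\epsilon$. Given $z^\theta$, every group of $\Phi^\top\psi(z^\theta)$ has norm at most $C\sqrt\ell\,\|\psi(z^\theta)\|_2$, except with probability $N^{-D}$. Since $|z_i^\theta|\le|z_i|+|g_i|$, the linear term has modulus at most $C\hat\sigma P(h)$. □

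**Lemma 4.3.** *There is a constant $c_2>0$ for which the following holds w.h.p. Suppose that $\sigma\ge1$, $\epsilon_0\ge\delta$, and*
$$\Omega(\epsilon_0)\le c_2\sigma\epsilon_0,\qquad \sigma\epsilon_0+\sigma\sqrt\delta\|x\|_2\le c_2.$$
*Then, for all $\theta\in\Theta$, every $h$ with $F_\theta(h)\le F_\theta(0)$ satisfies*
$$\|h\|_2^2+\sigma P(h)\le C(\sigma\epsilon_0+\sigma^2\delta).$$

*Proof.* Such an $h$ has $P(h)\le L(z^\theta)+2P(x)\le2^n$. Also
$$P(x+h)-P(x)\ge P(h)-2\min\{P(h_S),P(x)\}.$$
Apply Lemma 4.2 with $\epsilon=\max\{P(h),\epsilon_0\}$. Since $\Omega(\epsilon)/\epsilon$ is nonincreasing, for small $c_2$ we get
$$c\min\{\|h\|_2^2,1\}+\tfrac12\sigma P(h)\le\tfrac12\sigma\epsilon_0+2\sigma\sqrt\delta\min\{\|h\|_2,\|x\|_2\}.$$
The right side is at most $2c_2$, so $\|h\|_2\le1$. The inequality $2\sigma\sqrt\delta\|h\|_2\le\frac c2\|h\|_2^2+C\sigma^2\delta$ finishes the proof. □

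For $p<1/2$ and constant $\sigma$, Lemma 4.3 only shows that the error is a small constant. The next lemma turns this into an optimal bound for each group. For a set $T$ of groups, put
$$M_T(y)=\min_{u_T=0}\{L(y-\Phi u)+\sigma P(x+u)\}.$$

**Lemma 4.4.** *Fix $K$. Let $\ell\le n/200$, and let $\sigma$ be deterministic and sufficiently large in terms of $K$. Suppose that w.h.p.*
$$\theta\in\Theta,\quad F_\theta(h)\le F_\theta(0)\quad\Longrightarrow\quad\|h\|_2+P(h)\le K\sigma^{-1-p}. \tag{4.1}$$
*Then w.h.p.*
$$M_T(z^\theta)\ge M_T(z)+c\theta^2\quad\text{for all small }T\text{ and all }\theta\in\Theta, \tag{4.2}$$
*and every global minimizer satisfies (3.1).*

*Proof.* We first prove (4.2). Let $u$ attain $M_T(z^\theta)$ and put $w=\Phi u$. Since $0$ is feasible, (4.1) and Lemma 2.1(a) give $\|w\|_*\le CK\sigma^{-1-p}$.

Put $\Delta=z^\theta-z$ and $J=\{i:|w_i|>|z_i|/2\}$. Let $y$ agree with $z^\theta$ on $J$ and with $z$ elsewhere. Using (2.2), and then $u$ as a candidate for $M_T(y)$, we obtain
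$$M_T(z^\theta)-M_T(z)\ge\frac1n\sum_{i\notin J}\big(|z_i^\theta-w_i|^p-|z_i-w_i|^p\big)-C\sigma\|\Delta_J\|_*. \tag{4.3}$$
For $i\notin J$ we have $|z_i^\theta-w_i|=|z_i-w_i|+|\Delta_i|$, so every summand is nonnegative. For $i\in G\setminus J$ we have $|z_i-w_i|\in[1/2,5]$ and $|\Delta_i|\in[\theta^2/4,\theta^2]$, so the summand is at least $c\theta^2$. Moreover, $|G\cap J|\le4n\|w\|_*^2\le|G|/2$. Thus the first term on the right of (4.3) is at least $c\theta^2$.

Set $a=p/(2+2p)$. For $i\in J$,
$$|\Delta_i|\le\theta^2|z_i|/W_i\le2\theta^2|w_i|^{1-a}|z_i|^a/W_i.$$
By Hölder's inequality,
$$\|\Delta_J\|_*\le2\theta^2\|w\|_*^{1-a}\Big(\frac1n\sum_i g_i^2W_i^{1-2/a}\Big)^{a/2}\le CK^{1-a}\sigma^{-1-p/2}\theta^2.$$
For large $\sigma$, substitution into (4.3) proves (4.2).

Next fix a group $j$ and $\theta\in\Theta$, and write $M_j=M_{\{j\}}$. Condition on $W$ and on the columns outside group $j$. This fixes $M_j$, which we may assume satisfies (2.2). If $v$ is supported on group $j$ and $\|v\|_2=\theta$, then $z-\Phi v$ and $z^\theta$ both have coordinate variances $W_i+\theta^2$. Lemma 2.2(a) applies to this pair with $\omega=2\theta$. For two such vectors $v,v'$, it applies to $(z-\Phi v,z-\Phi v')$ with $\omega=\|v-v'\|_2$.

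The tail form of Dudley's inequality [19] on a sphere in $\mathbb R^d$ now gives
$$\sup_{\|v\|_2=\theta}|M_j(z-\Phi v)-M_j(z^\theta)|\le C\sigma\theta\sqrt{\ell/n}, \tag{4.4}$$
except with probability $CN^{-D}$. Hence (4.4) holds w.h.p. for all $j$ and all $\theta\in\Theta$.

Let $v$ be the restriction of a minimizer $\hat h$ to group $j$. Since $P(x+\hat h)\ge P(x+\hat h-v)-P(v)$,
$$M_j(z-\Phi v)-\sigma\sqrt{\ell/n}\,\|v\|_2\le F(\hat h)\le M_j(z).$$
By (4.1), $\|v\|_2\le1$. Rescale $v$ so that its norm is the nearest $\theta\in\Theta$. This changes the left side by at most $C\sigma\varrho$. Then (4.2) and (4.4) yield
$$c\theta^2\le C\sigma\theta\sqrt{\ell/n}+C\sigma\varrho,$$
which implies (3.1). □

**Proof of Theorem 3.1.** Take $\epsilon_0=\sigma^{-3-2p}\ge\delta$. For $p>1/2$, the ratio $\Omega(\epsilon_0)/\epsilon_0$ is bounded w.h.p. For $p\le1/2$,
$$\Omega(\epsilon_0)/\epsilon_0\le C\sigma^{(1+2p/3)(1-2p)}\log^{3/2}\sigma=o(\sigma)\qquad(\sigma\to\infty).$$
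So Lemma 4.3 applies when $\sigma_0$ is large. As $\sigma^2\delta\le\sigma^{-2-2p}$, it gives (4.1) with a constant $K$. Lemma 4.4 then gives (3.1).

Let $\lambda$ be the right side of (3.1). If $H_{k_0}$ discards a group $j\in S$, it keeps some group outside $S$, whose norm is at most $\lambda$. Hence $\|\hat x_{[j]}\|_2\le\lambda$ and $\|x_{[j]}\|_2\le2\lambda$. Therefore $\|H_{k_0}(\hat x)-x\|_2^2\le5k_0\lambda^2$, which is (3.2).

For $p>1/2$, Lemma 4.3 with $\epsilon_0=\delta$ gives the last assertion. □

## 5 Analysis of the optimal rates

In this section (3.3) holds. Thus $1/n\le\delta\le n^{-\kappa/2}$ and $\ell\to\infty$.

### 5.1 Upper bounds

**Proof of Theorem 3.2(a).** Let $p>1/2$. If $r_n$ is below a small constant, apply Lemma 4.3 with $\epsilon_0=\delta$ and $\sigma=Cr_n/\sqrt\delta$. By the order of $\hat\sigma$ recorded in Section 2, its hypotheses hold with probability at least $1-\eta/2$. Otherwise, take $\nu$ so large that $\|\hat x\|_2\le\|b\|_p^p/\nu\le1$ with probability at least $1-\eta$. The error is then at most $B+1\le Cr_n$.

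Now let $p\le1/2$, and set
$$t=\delta^{1/(3-2p)},\qquad \sigma=t^{p-1/2}\log^2n,\qquad \epsilon_0=t^{3/2}.$$
Then $\sigma\sqrt\delta=t\log^2n$ and $\Omega(\epsilon_0)/\epsilon_0=o(\sigma)$. By Lemma 4.3, every $h$ with $F_\theta(h)\le F_\theta(0)$ satisfies
$$P(h)\le\epsilon_1:=Ct^{3/2},\qquad \|h\|_2\le Ct^{(1+p)/2}\log n.$$
Both bounds are $o(\sigma^{-1-p})$, so Lemma 4.4 applies. It gives (4.2) and $\|\hat h_S\|_2\le Ct\log^2n$.

The groups of $\hat h$ with norm at most $n^{-2}$ contribute at most $n^{-2}\|\hat h\|_{2,\mathcal I}\le t^2$ to $\|\hat h\|_2^2$. Divide the remaining groups outside $S$ into $O(\log n)$ classes, within each of which the norms differ by a factor of at most 2. It suffices to prove $\|\hat h_T\|_2\le t\log n$ for every class $T$.

Suppose instead that $v=\hat h_T$ has norm $\theta>t\log n$, and put $m=|T|$. Then
$$\tfrac12\theta\sqrt{m\ell/n}\le P(v)\le\epsilon_1,$$
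so $T$ is small. We show that the penalty paid for $v$ exceeds any possible gain in the loss.

Define $M_T^\circ$ like $M_T$, with the extra constraint $P(u)\le\epsilon_1$. For each small $T$ and each radius in $\Theta$, fix a $\varrho$-net of the sphere of that radius in the coordinates of $T$. For $|T|=m$ there are at most $\exp(Cm\ell\log n)$ net points in total. For each net point $v'$, condition on $W$ and on the columns outside $T$. Apply Lemma 2.2(b) to $M_T^\circ$ and the pair $(z-\Phi v',z^{\|v'\|_2})$, with $s=Cm\ell\log n$. W.h.p. all these bounds hold together.

Choose a net point with $\|v-v'\|_2\le2\varrho$, and put $\theta'=\|v'\|_2$. Since $T\cap S=\emptyset$, optimality and (4.2) give
$$M_T^\circ(z-\Phi v)+\sigma P(v)\le F(\hat h)\le M_T(z)\le M_T(z^{\theta'})\le M_T^\circ(z^{\theta'}).$$
As $|L(y)-L(y')|\le\|y-y'\|_*^p$, replacing $v$ by $v'$ in the first term costs at most $Cn^{-3}$. Therefore
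$$\tfrac12\sigma\theta\sqrt{m\ell/n}\le CV\sqrt{m\ell\log n/n}+Cn^{-3}, \tag{5.1}$$
where $V$ is the quantity of Lemma 2.2(b) for $v'$.

To bound $V$, take a feasible $u$, and put $y=z-\Phi(v'+u)$ and $\xi=z^{\theta'}-z+\Phi v'$. Since $s\mapsto s(|y_i|+s)^{p-1}$ is increasing,
$$\big||y_i+\xi_i|^p-|y_i|^p\big|\le C|\xi_i|(|y_i|+|\xi_i|)^{p-1}\le C(|\xi_i|+\theta)(|y_i|+\theta)^{p-1}.$$
Apply Lemma 4.1(b) with $\epsilon=3\epsilon_1$ at all dyadic scales in $[t\log n,1]$. It shows that $I_s=\{i:|y_i|\le s\}$ has at most $Cns$ elements for dyadic $s\in[\theta,1]$. We have $P(v')\le\theta\sqrt s$ and $|z_i^{\theta'}-z_i|\le\theta'|g_i|$, so Lemma 2.1(a) gives
$$\frac1n\sum_{i\in I_s}(|\xi_i|+\theta)^2\le C\theta^2s\log n.$$
With $s=1$, the same bound holds for the sum over all rows. Summing over scales,
$$V^2\le C\theta^2\log n\sum_{\theta\le s\le1}s^{2p-1}\le C\theta^2t^{2p-1}\log^2n.$$
Now (5.1) gives $\sigma\le Ct^{p-1/2}\log^{3/2}n$, contradicting the choice of $\sigma$. □

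### 5.2 Lower bounds

**Proof of Theorem 3.2(b).** Put $r=c_*\min\{r_n,\ell^{-1/2}\}$ if $p\ge1/2$, and $r=r_n/\ell$ otherwise. Here $c_*$ is a small constant, on which the other constants will not depend. For large $n$ we have $r\ge c_*\sqrt\delta$ and $r\sqrt\ell\le c_*$. If $p\le1$, we also have $r\le\delta^{1/3}$.

Suppose that, for some $\sigma>0$, a minimizer satisfies $\|\hat h\|_2\le r$. Put $w=\Phi\hat h$, and let $\rho=z-w$ be the residual. We derive incompatible bounds on $\sigma$.

*Step 1: $\hat x$ has at most $n$ nonzero groups.* The vector $\hat x$ minimizes $\|x'\|_{2,\mathcal I}$ subject to $\Phi x'=\Phi\hat x$. Hence some $\xi\in\mathbb R^n$ satisfies $\|\Phi_{[j]}^\top\xi\|_2=1$ for every nonzero group $j$, where $\Phi_{[j]}$ is the corresponding block of columns.

Write $\Phi_{[j]}=R_jU_j$, with $R_j$ the Frobenius norm. The $R_j$ have a joint density and are independent of the $U_j$. For any $n+1$ groups, the image of the smooth map $\xi\mapsto(\|U_j^\top\xi\|_2^2)_j$ is a null set in $\mathbb R^{n+1}$. Almost surely it does not contain $(R_j^{-2})_j$, which proves the claim. Lemma 2.1(a) now gives
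$$\|w\|_*\le C\sqrt\ell\,\|\hat h\|_2\le Cc_*. \tag{5.2}$$

*Step 2: a lower bound on $\sigma$.* By optimality and Lemma 2.1(b), $L(\rho)\le L(\rho+y)+C\sigma\|y\|_*$ for every $y$. Differentiating in the coordinates where $\rho_i\ne0$ yields
$$\frac1n\sum_{\rho_i\ne0}|\rho_i|^{2p-2}\le C\sigma^2. \tag{5.3}$$
By (5.2), at least half the indices in $G$ have $|w_i|\le1/2$. Hence $\sigma\ge c$. For $p>1$, (5.2) and (5.3) also give $\hat\sigma^2\le C(\sigma^2+1)\le C\sigma^2$. Thus, with probability at least $1-\eta/2$,
$$\sigma\sqrt\delta\ge cr_n\qquad(p>1/2). \tag{5.4}$$

Let $p\le1/2$. Put $I_0=\{i:\rho_i=0\}$ and $n_0=|I_0|$. We claim that $\hat x$ has at most $d(n_0+1)$ nonzero groups. By Step 1 we may assume $d(n_0+1)<n$. If there were $n_0+1$ nonzero groups, some nontrivial linear combination $v$ of their components of $\hat x$ would satisfy $(\Phi v)_{I_0}=0$. Almost surely any $n$ columns of $\Phi$ are independent, so $\Phi v\ne0$. Along $\hat x+sv$, for small $|s|$, the penalty is affine and the loss is strictly concave. This contradicts minimality and proves the claim.

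Put $\tau=\max\{n_0/n,r\ell^2\}\ge\delta$. The claim gives $P(\hat h)\le Cr\ell\sqrt\tau$, so by Lemma 2.1(a),
$$\|w_I\|_*\le Cr\ell\sqrt t\qquad\text{whenever }\tau\le t\le1,\ |I|\le Cnt. \tag{5.5}$$
If $\tau=n_0/n$, then (2.1) gives $\|w_{I_0}\|_*=\|z_{I_0}\|_*\ge c\tau^{3/2}$. Together with (5.5), this forces $\tau\le Cr\ell$, which is impossible. Hence $\tau=r\ell^2$.

For dyadic $t\in[\tau,1]$, consider the indices with $t/2<|z_i|\le t$. By (5.5), at most $Cnt/\ell^2$ of them have $|w_i|>t/4$. By (2.1), at least $cnt$ of them therefore have $t/4\le|\rho_i|\le5t/4$. These index sets are disjoint, so (5.3) gives
$$\sigma^2\ge c\sum_{\tau\le t\le1}t^{2p-1}\ge\begin{cases}c(r\ell^2)^{2p-1},&p<1/2,\\ c\log n,&p=1/2.\end{cases} \tag{5.6}$$

*Step 3: an upper bound on $\sigma$.* We prove
$$\sigma\sqrt\delta\le Cr. \tag{5.7}$$
Comparison with the zero vector gives $\sigma P(\hat x)\le L(b)\le n^C$ w.h.p. Also $B/(2\sqrt n)\le P(\hat x)\le(B+1)\sqrt\ell$. Thus $\sigma\le n^C$. Round $\sigma$ up to a multiple of $n^{-3}$. For the new value, $F(\hat h)\le\min F+n^{-2}$, and only polynomially many values of $\sigma$ remain.

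Put $q=-x/B$, $g'=\Phi q$ and $\theta=4r$. Define
$$M(y)=\min_{u\perp q}\{L(y-\Phi u)+\sigma P(x+\theta q+u)\}.$$
This function is independent of $(z,g')$, and it satisfies (2.2) because $S$ is small. For $|\beta|\le r$, set
$$a_i=\sqrt{\frac{W_i+\theta^2}{W_i+\beta^2}},\qquad y_i^\beta=a_i(z_i-\beta g_i'),\qquad \zeta_i=\frac{|z_i|+|g_i'|}{W_i}.$$
Then $0\le a_i-1\le\theta^2/W_i$, and $\zeta_i$ has all moments.

Given $W$ and $M$, the pair $(z-\theta g',y^\beta)$ satisfies Lemma 2.2(a) with $\omega=3\theta$. Moreover, $|\partial_\beta y_i^\beta|\le(1+W_i^{-1})(|g_i'|+\zeta_i)$, so $\beta\mapsto y^\beta$ is $C$-Lipschitz for $\|\cdot\|_*$. Take a union bound over $\sigma$ and over an $n^{-3}$-grid of $\beta$. W.h.p., for all $|\beta|\le r$,
$$\min F\le M(z-\theta g')\le M(y^\beta)+C\sigma r\sqrt{\log n/n}. \tag{5.8}$$
The last term is $o(\sigma r\sqrt\delta)$ because $k_0\to\infty$.

Write $\hat h=\beta q+u$ with $u\perp q$, so that $\rho=z-\beta g'-\Phi u$. We have $P(q)=\sqrt\delta$ and $3r\le\theta-\beta\le B$. Therefore
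$$P(x+\theta q+u)\le P(x)-3r\sqrt\delta+P(\hat h)\le P(\hat x)-r\sqrt\delta, \tag{5.9}$$
where the last step uses $P(x)+P(\hat h)\le P(\hat x)+2P(\hat h_S)$.

If $p>1$, use $u$ as a candidate for $M(y^\beta)$. Each residual changes by at most $\theta^2\zeta_i$, so
$$L(y^\beta-\Phi u)-L(\rho)\le\frac{C\theta^2}n\sum_i\zeta_i(|z_i|+|w_i|+\zeta_i)^{p-1}\le Cr^2.$$
Here we used (5.2), the Cauchy–Schwarz inequality, and the fact that $\zeta_i|z_i|^{p-1}$ has all moments for $p\le2$.

If $p\le1$, put $\tilde y_i=(\Phi u)_i+a_i\rho_i$. Then $y_i^\beta-\tilde y_i=(a_i-1)(\Phi u)_i$. By (2.2), (5.2) and $r\le\delta^{1/3}$,
$$M(y^\beta)-M(\tilde y)\le C\sigma r^3\sqrt\ell\,\max_iW_i^{-1}=o(\sigma r\sqrt\delta).$$
Use $u$ as a candidate for $M(\tilde y)$. Its loss satisfies
$$L(\tilde y-\Phi u)-L(\rho)\le\frac{\theta^2}n\sum_i\frac{|z_i|^p+|w_i|^p}{W_i}\le Cr^2.$$

In both cases, (5.8) and (5.9) give
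$$F(\hat h)-n^{-2}\le F(\hat h)+Cr^2-(1-o(1))\,\sigma r\sqrt\delta.$$
Since $n^{-2}\le r^2$, this proves (5.7).

*Step 4: the contradiction.* For $p\ge1/2$, (5.4), (5.6) and (5.7) imply $r\ge cr_n$, which fails when $c_*$ is small. For $p<1/2$, they imply $r^{3-2p}\ge c\delta\ell^{-(2-4p)}$. But $r^{3-2p}=\delta\ell^{-(3-2p)}$ and $\ell\to\infty$, so this also fails. □

## 6 Conclusions

For Gaussian measurements in the regime (3.3), the $l_p$ model attains the Gaussian rate in S$\alpha$S noise exactly when $1/2<p<1+\alpha/2$. The upper threshold is caused by the largest impulses, and the lower one by the smallest residuals. The lower threshold disappears once the estimate is reduced to its $k_0$ largest groups, because the inactive columns make the partially minimized objective Lipschitz.

Three questions remain open. The rates for $p\le1/2$ are determined only up to logarithmic factors. The case $p=0$ is not covered. Finally, we do not show that ADMM, or any other efficient algorithm, reaches a global minimizer when $p<1$.

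## Appendix

**Proof of Lemma 2.1.** The singular values of an $m\times m'$ Gaussian matrix, $m\le m'$, lie in $\sqrt{m'}\pm(\sqrt m+s)$ except with probability $2e^{-s^2/2}$ [19].

(a) By a union bound, w.h.p. the submatrix on any rows $I$ and groups $T$ has norm at most $C\big(|I|\log(en/|I|)+|T|\ell\big)^{1/2}$. Put $m=\lceil tn\log(e/t)/\ell\rceil$. Order the groups of $h$ by decreasing norm and split them into consecutive sets $T_1,T_2,\dots$ of size $m$. Then
$$\|(\Phi h)_I\|_2\le C\sqrt{m\ell}\sum_j\|h_{T_j}\|_2\le C\sqrt{m\ell}\,\big(\|h\|_2+\|h\|_{2,\mathcal I}/\sqrt m\big).$$
Now use $m\ell\le tn\log(e/t)+\ell$ and $\|h\|_2\le\|h\|_{2,\mathcal I}$.

(b) We use the quotient property ([15]; [20, Chapter 11]). If $\Psi$ is an $n\times N'$ standard Gaussian matrix and $N'\ge2n$, then with probability at least $1-e^{-n/100}$ every $w$ equals $\Psi u$ for some $u$ with
$$\|u\|_1\le34\|w\|_2/\sqrt{\log(eN'/n)}.$$
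Apply this to the $N'\ge N/2$ columns outside $T$. Since $N\ge n^{1+\kappa}$, it gives a solution with $\|u\|_{2,\mathcal I}\le C\|w\|_2/\sqrt{\log N}$.

Except with probability $2e^{-n/2}$, the least Euclidean norm solution has $\|u\|_2\le C\|w\|_2/\sqrt N$, and hence $\|u\|_{2,\mathcal I}\le C\|w\|_2/\sqrt d$. The better of the two solutions has $P(u)\le C\|w\|_*$. There are at most $e^{n/200}$ small sets, so a union bound completes the proof. □

**Proof of Lemma 2.2.** (a) The vectors $X=(Y+Y')/2$ and $X'=(Y-Y')/2$ are uncorrelated, hence independent. Given $X$, the function $M(X+X')-M(X-X')$ is odd in $X'$ and is $2K/\sqrt n$-Lipschitz in the Euclidean norm. The coordinates of $X'$ have variance at most $\omega^2/4$, so Gaussian concentration gives the claim.

(b) Swap $Y_i$ and $Y_i'$ according to independent random signs $\varepsilon_i$. This changes neither the joint law nor $V$. Given the original pairs, the two values of $M$ are $Q(\varepsilon)$ and $Q(-\varepsilon)$, where $Q$ is a minimum of affine functions whose gradients have norm at most $V/(2\sqrt n)$. Talagrand's inequality states that a concave $K$-Lipschitz function of independent signs lies within $CK\sqrt s$ of its median, except with probability $4e^{-s}$ [21]. Apply it to $Q(\varepsilon)$ and $Q(-\varepsilon)$, which have the same median. □

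**Proof of Lemma 4.1.** We treat both parts together, taking $t=1$ in (a). In either case $nt\ge\ell$.

The set $U=\{h:P(h)\le\epsilon\}$ has Gaussian width at most $C\epsilon\sqrt n$ and radius $\epsilon\sqrt{n/\ell}$. By the majorizing measure theorem [19], there are sets $U_j\subset U$ with $|U_j|\le2^{2^j}$ whose nearest point maps $\pi_j$ satisfy
$$\sup_{h\in U}\sum_j2^{j/2}\|h-\pi_jh\|_2\le C\epsilon\sqrt n.$$
Put $j_0=\lfloor\log_2\ell\rfloor$ and $j_1=\lfloor\log_2(nt)\rfloor$. By the radius bound, we may take $U_{j_0}=\{0\}$.

For fixed $h,h'$, the variable $X_i=\phi(y_i,(\Phi h)_i)-\phi(y_i,(\Phi h')_i)$ has modulus at most $|(\Phi(h-h'))_i|$. Given $\Phi$, it is nonzero with probability at most $Ct$, since $y_i$ has a bounded density. Hence $E|X_i|^m\le Ct\,m!\,\|h-h'\|_2^m$ for all $m\ge1$. For $s\le Cnt$, Bernstein's inequality gives
$$|Z_\phi(h)-Z_\phi(h')|\le C\|h-h'\|_2\sqrt{ts/n},$$
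except with probability $2e^{-s}$. Apply this with $s=C2^j$ to all pairs in $U_j\times U_{j+1}$, $j_0\le j<j_1$. Summing along the chain gives $|Z_\phi(\pi_{j_1}h)|\le C\epsilon\sqrt t$ for all $h\in U$, except with probability $CN^{-D}$.

The remainder $v=h-\pi_{j_1}h$ satisfies $\|v\|_2\le C\epsilon/\sqrt t$ and $P(v)\le2\epsilon$. It changes the expectation by at most $Ct\|v\|_2\le C\epsilon\sqrt t$. By Lemma 2.1(a),
$$\|(\Phi v)_I\|_*\le C\epsilon\sqrt{\log(e/t)}\qquad(|I|\le Cnt). \tag{A.1}$$
For $t=1$, taking all rows in (A.1) proves (a).

For (b), if $c_1$ is small, (A.1) shows that fewer than $nt$ entries of $\Phi v$ exceed $t$ in modulus. Chernoff's inequality and a union bound over the at most $2^{nt}$ points of $U_{j_1}$ give
$$\#\{i:|y_i-(\Phi\pi_{j_1}h)_i|\le2t\}\le Cnt\quad\text{for all }h\in U,$$
except with probability $N^{-D}$. These two facts prove the counting assertion.

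Consequently, the summands at $h$ and at $\pi_{j_1}h$ differ only on a set $I$ of at most $Cnt$ rows. By the Cauchy–Schwarz inequality and (A.1), their averages differ by at most $C\sqrt t\,\|(\Phi v)_I\|_*\le C\epsilon\sqrt{t\log(e/t)}$. □
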